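# Small-gain Design using the Edge Laplacian: Sharp Consensus Thresholds for the Pseudoinverse Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge agreement protocol of Zeng, Wang and Zheng for strongly connected digraphs, the cyclic-small-gain theorem is used to design a virtual input for every edge, with a decay rate $\sigma$. The agents realize these inputs through the pseudoinverse of the incidence matrix. This study asks whether the small-gain guarantee survives that realization. It need not, and we determine the exact loss. On strongly connected digraphs of in-degree at most $\Delta$, every small-gain design yields robust consensus of Lipschitz agents if and only if $\sigma\ge2\sqrt\Delta$ for $\Delta\le9$, and $\sigma\ge3+\Delta/3$ for $\Delta\ge9$. For linear gains, the threshold is $2\sqrt\Delta$ up to $\Delta=16$ and $4+\Delta/4$ beyond. The failure persists when all feedback gains equal one constant $\rho>1$. The threshold is then $2(\sqrt\Delta-\rho)$ for $2\le\Delta\le50$, and we locate it within $O(1/\Delta)$ for fixed $\rho$ and larger $\Delta$. Two examples illustrate the results.

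## 1. Introduction

Consensus of a multi-agent system can be studied through the differences of the agents' states along the edges of the network. Zelazo and Mesbahi developed this viewpoint for undirected graphs by means of the edge Laplacian [2]. It turns convergence to a subspace into stability of an equilibrium, to which the tools of input-to-state stability (ISS) [3] apply.

Zeng, Wang and Zheng [1] extended the edge Laplacian to digraphs and combined it with the cyclic-small-gain theorem [4]. For a strongly connected digraph with incidence matrix $E$, they design a virtual input $u_e$ edge by edge and apply the agent input $u=(E^T)^\dagger u_e$. However, the edges then receive only the orthogonal projection of $u_e$ onto the cut space, whereas the small-gain argument concerns $u_e$ itself. This raises the question studied here: *how much decay must be assigned to the edges so that every small-gain design survives the projection?*

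Later work on the directed edge Laplacian treats quantized measurements [5], uncertain weights [6], and strict Lyapunov functions for directed trees and cycles [7]. Passivity-based analysis on digraphs is developed in [8]. The projection onto feasible edge motions appears in [9] for undirected graphs, where the edge input is chosen to be realizable. It also appears in the formation control framework of [10], which distinguishes a quadratic certificate from the exact spectral condition. In model reduction, it is well known that orthogonal projection can destabilize a stable matrix, to an extent limited by its numerical range [11]. That bound need not be attained here, since one unweighted digraph fixes both the coupling and the subspace. To our knowledge, no earlier work determines the thresholds in question.

This paper makes three contributions. First, we find the exact threshold for every in-degree bound, both for arbitrary gains and for linear gains. In particular, the consensus assertion of [1, Theorem 1], which allows any decay rate, is false as stated, and our Theorem 1 gives its sharp correction. Second, we show that identical gains, as used in the strongly connected simulation of [1], can also fail. Their threshold is determined exactly for $2\le\Delta\le50$ and within an explicit error otherwise. Third, we develop a construction that turns a layered subnetwork with negative dissipation into a failing strongly connected network with the same in-degree bound. It is in the spirit of converse passivity theorems [12], but the surrounding system must itself consist of edges running the protocol.

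Section 2 fixes the notation and recalls the protocol. Section 3 develops the dissipation estimates and the construction. The main results are proved in Section 4, examples are given in Section 5, and Section 6 concludes.

## 2. Basic Concepts and Preliminary Results

### 2.1. Graph and Matrix

Digraphs have $N\ge2$ nodes and $L$ edges, without loops or repeated edges. Opposite edges are allowed. An edge $k=(i,j)$ has tail $i$ and head $j$. Node $i$ has out-degree $d_i$ and in-degree $d_i^-$. A *source* has in-degree zero, and a *sink* has out-degree zero. Let $\mathcal D_\Delta$ be the class of strongly connected digraphs with all in-degrees at most $\Delta$.

Column $k=(i,j)$ of $E$ has $+1$ in row $i$ and $-1$ in row $j$. The out-incidence matrix $E_\otimes$ retains only the entries $+1$. The graph Laplacian is $L_{\mathcal G}=E_\otimes E^T$, and the edge Laplacian is $L_e=E^TE_\otimes=I+A_e$.

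Node states $x_i$ are also called *potentials*. The edge state is $z=E^Tx$. Let $o_i$ and $\iota_i$ be the sums of $z_k$ over the edges leaving and entering $i$, respectively. Then
$$(L_ez)_k=o_i-o_j,\qquad k=(i,j).$$
The matrix $\Pi=E^T(E^T)^\dagger$ is the orthogonal projector onto the cut space $\mathcal R(E^T)$. Its kernel consists of the *circulations*, the vectors $c$ with $Ec=0$.

The *siblings* of $k=(i,j)$ are the other edges with tail $i$, and its *children* are the edges with tail $j$. Together they form the set $N_k$ of outgoing neighbors, of size $d_i+d_j-1$.

### 2.2. ISS and the Small-gain Protocol

On a strongly connected digraph, the agents $x_i\in\mathbb R^n$ obey
$$\dot x_i=f(t,x_i)-(L_{\mathcal G}x)_i+w_i+u_i,\tag{1}$$
where $w_i$ is a bounded disturbance, and $f$ is continuous and $\eta$-Lipschitz in $x_i$.

For each $l\in N_k$, choose a feedback gain $\rho_{kl}\in\mathcal K_\infty$. In terms of the ISS gains of [1], $\rho_{kl}=\alpha^{-1}\circ(\gamma_k^l)^{-1}\circ\alpha$ with $\alpha(s)=s^2/2$. The cyclic-small-gain condition therefore reads
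$$\rho_{k_rk_1}\circ\cdots\circ\rho_{k_2k_3}\circ\rho_{k_1k_2}(s)>s\qquad(s>0),\tag{2}$$
for all distinct $k_1,\dots,k_r$ with $k_2\in N_{k_1},\dots,k_1\in N_{k_r}$.

Put $\phi_k=\sum_{l\in N_k}\rho_{kl}$. The protocol of [1, Theorem 1], with a common rate $\sigma>0$, is
$$u_{e_k}=-\frac{z_k}{|z_k|}\big[\eta|z_k|+\phi_k(|z_k|)+\beta\big]+\Big(1-\frac\sigma2\Big)z_k,\qquad u=(E^T)^\dagger u_e.\tag{3}$$
In [1], $\beta$ is $\sqrt2$ times the disturbance bound. We allow any $\beta\ge0$. Solutions are those of the differential inclusion in which $z_k/|z_k|$ ranges over the closed unit ball when $z_k=0$.

**Definition 1.** A *small-gain design* consists of a strongly connected digraph, gains satisfying (2), and a rate $\sigma>0$. It is *safe* if the edge state of (1), (3) is ISS with respect to $w$ for all $n$, $\eta$, $f$ and $\beta$ as above.

A safe design achieves robust consensus in the sense of [1]. Our counterexamples use the *test system* $n=1$, $f(t,x)=\eta x$, $w=0$, $\beta=0$, with any $\eta\ge0$.

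We also use Hurwitz's theorem: if analytic functions converge locally uniformly on a domain to a function that is not identically zero, then each zero of the limit is a limit of their zeros.

## 3. Dissipation and Edge Currents of Digraph

### 3.1. Dissipation Estimates

Define
$$Q(z)=\Big(\frac\sigma2-1\Big)|z|^2+\sum_k|z_k|\phi_k(|z_k|)+\sum_i\big(|o_i|^2-\langle o_i,\iota_i\rangle\big).\tag{4}$$

**Lemma 1.** *If $Q(z)\ge\sum_k|z_k|\chi(|z_k|)$ for some $\chi\in\mathcal K_\infty$ and all $z$, then the design is safe.*

*Proof.* Let $V=|z|^2/2$. The last sum in (4) is $z^TL_ez$, and $z^T\Pi u_e=z^Tu_e$ because $\Pi z=z$. The Lipschitz condition gives
$$\dot V\le-Q(z)+\sum_{k=(i,j)}\big(|w_i-w_j|-\beta\big)|z_k|.$$
With $m=\max_k|z_k|$, we obtain $\dot V\le-m\big(\chi(m)-2L\max_i|w_i|\big)$. Thus $V$ is an ISS-Lyapunov function, which implies ISS [3]. ∎

For $\theta\in\{\frac12,1\}$, put
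$$\sigma_\theta(\Delta)=2\tau+\frac{\Delta}{2\tau},\qquad \tau=\min\Big\{\frac{\sqrt\Delta}{2},\,1+\theta\Big\}.\tag{5}$$

**Lemma 2.** *A small-gain design on a digraph in $\mathcal D_\Delta$ is safe if $\sigma\ge\sigma_{1/2}(\Delta)$. If its gains are linear, then $\sigma\ge\sigma_1(\Delta)$ suffices.*

*Proof.* Take $\theta=\frac12$ in general and $\theta=1$ for linear gains. For siblings $k,l$ and $a,b>0$, we claim that
$$a\rho_{kl}(a)+b\rho_{lk}(b)\ge2\theta ab.\tag{6}$$
In general, either $\rho_{kl}(a)\ge b$, or (2) gives $\rho_{lk}(b)>\rho_{lk}(\rho_{kl}(a))>a$. For linear gains, the product of the two slopes exceeds one, and the arithmetic–geometric mean inequality applies. This proves (6).

At node $i$, Young's inequality and the Cauchy–Schwarz inequality give
$$|o_i|^2-\langle o_i,\iota_i\rangle\ge(1-\tau)|o_i|^2-\frac{\Delta}{4\tau}\sum_{k\text{ entering }i}|z_k|^2.$$
Expand $|o_i|^2$. Since $|1-\tau|\le\theta$, the sibling gains absorb the cross terms by (6). Summing over the nodes yields
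$$Q(z)\ge\Big(\frac\sigma2-\tau-\frac{\Delta}{4\tau}\Big)|z|^2+\sum_k\ \sum_{l\text{ child of }k}|z_k|\rho_{kl}(|z_k|).$$
Every edge has a child, so Lemma 1 applies with $\chi=\min_{k,l}\rho_{kl}$. ∎

**Lemma 3.** *Let the digraph be strongly connected, and suppose $\rho_{kl}(s)\ge\rho s$ for a constant $\rho\ge1$. Put $p=2\rho+1$. If real numbers $\nu,e$ satisfy $\nu-e+4\rho\ge0$ and*
$$\nu+pd_i\ge\sqrt{d_i^-d_i+(d_i-e)^2}\quad\text{for all }i,\tag{7}$$
*then $Q(z)\ge(\sigma/2-1-\rho-\nu)|z|^2$.*

*Proof.* Set $A_i=(\nu-e)/2+\rho d_i$ and $B_i=(\nu+e)/2+\rho d_i$. Since $\phi_k(s)\ge\rho(d_i+d_j-1)s$, it suffices to prove, at each node, that
$$A_i\sum_{k\text{ leaving }i}|z_k|^2+B_i\sum_{k\text{ entering }i}|z_k|^2+|o_i|^2\ge|o_i||\iota_i|.$$
The numbers $A_i+d_i$ and $B_i$ have sum $\nu+pd_i$ and difference $d_i-e$. By (7), both are positive and $4(A_i+d_i)B_i\ge d_i^-d_i$.

If $d_i\ge2$, then $A_i\ge0$. If $d_i=1$, the first sum equals $|o_i|^2$. In either case the left side is at least
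$$\frac{A_i+d_i}{d_i}|o_i|^2+\frac{B_i}{d_i^-}|\iota_i|^2\ge|o_i||\iota_i|.\qquad∎$$

### 3.2. Modes and Active Chains

For the constructions, potentials are scalar. Given numbers $K_k$ and $\mu$, define the *current* on $k=(i,j)$ by
$$c_k=(\mu-1+K_k)z_k+o_i-o_j.\tag{8}$$
A *mode at $\mu$* is a possibly complex potential for which $z\ne0$ and $Ec=0$.

If $\phi_k(s)=K_ks$, the test system is
$$\dot z=-\Pi\big((\sigma/2-1)I+K+L_e\big)z,\qquad K=\operatorname{diag}(K_k).$$
A mode gives the solution $e^{(\mu-\sigma/2)t}z$. Hence a mode with $\operatorname{Re}\mu>\sigma/2$ gives an exponentially divergent real solution. For nonlinear gains, a real mode at $\mu=\sigma/2$ gives an equilibrium of the edge dynamics whenever $\phi_k(|z_k|)=K_k|z_k|$ for all $k$.

**Lemma 4.** *Let $S(\kappa)=1+\kappa+\dots+\kappa^{N-1}$ and $a>0$. On the directed $N$-cycle, give one edge a linear gain of slope $b$, and all others slope $a$. If $S'$ has a root with real part greater than $a+\sigma/2$, then for all large $b$ condition (2) holds and the test system has an exponentially divergent solution. For every $\sigma<2$, such $N$ and $a$ exist.*

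*Proof.* Condition (2) is $a^{N-1}b>1$. With $\kappa=\mu+a$ and $C$ the cyclic shift, the current is $(\kappa I-C+(b-a)e_Ne_N^T)z$. The cut space is $\mathbf1^\perp$. In its Fourier basis, the projected matrix has determinant
$$S(\kappa)\Big(1+\frac{b-a}{N}\sum_{\omega^N=1,\ \omega\ne1}\frac1{\kappa-\omega}\Big)=S(\kappa)+\frac{b-a}{N}S'(\kappa).$$
Dividing by $b$ and applying Hurwitz's theorem proves the first assertion.

The $N-2$ roots $\kappa_j$ of $S'$ satisfy
$$\sum_j\frac1{(1-\kappa_j)^2}=\Big(\frac{S''(1)}{S'(1)}\Big)^2-\frac{S'''(1)}{S'(1)}=-\frac{(N-2)(N-11)}{18}.$$
For $N>11$, some root therefore has $|1-\kappa_j|^2\le18/(N-11)$. Take $a<1-\sigma/2$ and $N$ large. ∎

Larger in-degrees require a different construction. Fix a real value $\mu=\mu_0$ in (8).

**Definition 2.** A *chain* is a digraph with layers $U_0,\dots,U_h$, whose edges of *level $j$* go from $U_j$ to $U_{j-1}$. Its sinks form $U_0$ and its sources form $U_h$. Its potential is zero on $U_0$, and all edges of level $j$ have the same positive rational state $z_j$. It carries numbers $K_k$ for which the currents are rational.

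Let $I_j$ be the total current of level $j$. The chain is *active* if
$$\sum_{j=r}^hI_jz_j<0\qquad\text{for }r=1,\dots,h.$$
It is a *load* if $h=1$, $z_1=1$ and $I_1>0$.

A chain with $\sum_jI_jz_j<0$ becomes active when truncated at the first negative partial sum. Truncation does not change the remaining currents.

**Lemma 5 (Balancing).** *Let an active chain and a load be given, and scale the potential of the active chain so that all $z_j$ are integers. There is a disjoint union $\mathcal H$ of copies of the two, with translated and possibly negated potentials in a set $\{0,\dots,M\}$, such that:*

1. *$\sum_{v:\,x_v=a}(Ec)_v=0$ for every $a$;*
2. *for $a=1,\dots,M$, there is a load from potential $a$ to $a-1$, and another from $a-1$ to $a$.*

*Proof.* Let $Z=\sum_jz_j$. For an integer $b$, let $I(b)$ be the chain's current across the potential interval $[b-1,b]$, counted downward. It vanishes unless $1\le b\le Z$.

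For $a\le Z$, the tail $T(a)=\sum_{b\ge a}I(b)$ is a convex combination of two consecutive sums $\sum_{j\ge r}I_jz_j$, with positive weight on a nonempty one. By activity, there is $\varepsilon>0$ with $T(a)\le-\varepsilon$ for all $a\le Z$.

For $r=0,\dots,M-Z$, take $r+1$ copies translated by $r$. Their total downward current across $[a-1,a]$ is
$$F(a)=\sum_{r=0}^{M-Z}(r+1)I(a-r).$$
For $Z\le a\le M$, this equals
$$aT(a-M+Z)-\sum_{b\ge a-M+Z}(b-1)I(b).$$
For $1\le a<Z$, it is bounded independently of $M$. Hence $F(a)\le-\varepsilon a+C$ for $1\le a\le M$, with $C$ independent of $M$.

Add the mirror image of each copy under $x\mapsto M-x$. Reflection reverses both the sign of each current and the order of the potentials, so it preserves downward currents. The total becomes
$$F(a)+F(M+1-a)\le-\varepsilon(M+1)+2C,$$
which is negative for large $M$.

These totals are rational. Replicate the whole collection so that each total is a negative even multiple of the load's current. Cancel it by adding loads, half in each direction. This gives assertion 2.

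The sum of $(Ec)_v$ over $\{v:x_v\ge a\}$ is the downward current across $[a-1,a]$, which is now zero. Subtracting consecutive sums gives assertion 1. ∎

If nodes of equal potential could be identified, Lemma 5 would make $c$ a circulation. The main proofs reproduce this effect within $\mathcal D_\Delta$.

## 4. Robust Consensus under the Pseudoinverse Realization

### 4.1. Arbitrary Small-gain Designs

Written explicitly, the numbers in (5) are
$$\sigma_{1/2}(\Delta)=\begin{cases}2\sqrt\Delta,&\Delta\le9,\\3+\Delta/3,&\Delta\ge9,\end{cases}\qquad \sigma_1(\Delta)=\begin{cases}2\sqrt\Delta,&\Delta\le16,\\4+\Delta/4,&\Delta\ge16.\end{cases}$$

**Theorem 1.** *Let $\Delta\ge1$ be an integer and $\sigma>0$.*

*(a) All small-gain designs on $\mathcal D_\Delta$ with rate $\sigma$ are safe if and only if $\sigma\ge\sigma_{1/2}(\Delta)$. Below this value, for $\Delta\ge2$, some test system has nonzero edge equilibria of arbitrarily small and arbitrarily large norm.*

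*(b) All such designs with linear gains are safe if and only if $\sigma\ge\sigma_1(\Delta)$. Below this value, some test system with linear gains has an exponentially divergent edge state.*

*Proof.* Sufficiency is Lemma 2. For $\Delta=1$, necessity follows from Lemma 4.

Let $\Delta\ge2$, with $\theta=\frac12$ in (a) and $\theta=1$ in (b). Suppose $\sigma<\sigma_\theta(\Delta)$, and fix a rational $\mu_0$ with $\sigma<2\mu_0<\sigma_\theta(\Delta)$. We construct an active chain, close it into a strongly connected digraph, and then choose the gains.

*Step 1: An active chain.* Let $U_1$ be a single node with $d$ edges to $d$ sinks. Above it, place a complete $\Delta$-ary tree directed toward that node, so that $|U_j|=\Delta^{j-1}$ for $j\ge1$.

Use $K_k^0=0$ on levels $j\ge2$. Label the edges of level 1 by $k=0,\dots,d-1$, and put $K_k^0=k$ in (a) and $K_k^0=d-1$ in (b). In both cases their mean is $\theta(d-1)$.

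For a positive rational $r$, take $z_1=1/d$ and $z_j=r^{j-1}$ for $j\ge2$. Formula (8) gives
$$\sum_jI_jz_j=\frac{\mu_0+(1+\theta)(d-1)}{d}+\Big(\mu_0-\frac1r\Big)\sum_{j=1}^{h-1}(\Delta r^2)^j.\tag{9}$$

If $\sqrt\Delta\le2(1+\theta)$, then $\mu_0<\sqrt\Delta$. Choose $d=1$ and $\mu_0<1/r<\sqrt\Delta$. Then (9) tends to $-\infty$ as $h\to\infty$.

Otherwise $\tau=1+\theta$. Choose $r=2\tau/\Delta$. As $d,h\to\infty$, expression (9) tends to
$$\frac{4\tau^2}{\Delta-4\tau^2}\Big(\mu_0-\tau-\frac{\Delta}{4\tau}\Big)<0.$$

In either case, truncation gives an active chain. A single edge with $K^0=0$ is a load. Let $\mathcal H$ be given by Lemma 5.

*Step 2: A strongly connected digraph.* For each potential $a$, list the non-sources of that potential as $v_1,\dots,v_q$. Add nodes $v_1^*,\dots,v_q^*$ of potential $a$, and write $g_a=v_q^*$. Add the following edges, called *ties*:
$$v_i\to v_i^*,\qquad v_i^*\to v_{i+1}^*,\qquad g_a\to v\ \text{ for each source }v\text{ of potential }a.$$

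New nodes have in-degree at most two, and former sources have in-degree one. Every node reaches some $g_a$ and is reached from some $g_a$. The loads connect consecutive nodes $g_a$ in both directions. The resulting digraph therefore lies in $\mathcal D_\Delta$.

Ignoring directions, the ties at potential $a$ form a tree spanning the nodes of that potential. By assertion 1 of Lemma 5, the currents of $\mathcal H$ extend along these trees to a circulation $c$. We keep $c$ fixed.

Now perturb the potentials, keeping each $g_a$ at $a$. They are affine functions of the vector $\zeta$ of tie states. Give every tie the number $K_k=1/\varepsilon$. Equation (8) on the ties takes the form
$$\zeta=\varepsilon(b+B\zeta),$$
with $b$ and $B$ independent of $\varepsilon$. For small $\varepsilon$, it has a real solution $\zeta=O(\varepsilon)$.

The edge states on $\mathcal H$ remain nonzero, so there we can solve (8) for $K_k$. The solution tends to $K_k^0$ as $\varepsilon\to0$. We have thus obtained an exact real mode at $\mu_0$.

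*Step 3: The gains.* Put $\mu=\sigma/2$ in (a), and choose $\sigma/2<\mu<\mu_0$ in (b). Let $\lambda=\mu_0-\mu>0$. Formula (8) depends on $\mu$ and $K_k$ only through their sum. We therefore seek gains satisfying (2) and
$$\phi_k(|z_k|)=(K_k+\lambda)|z_k|\qquad\text{for all }k.\tag{10}$$

Two edges of $\mathcal H$ can be siblings only in level 1 of a copy of the active chain. Before perturbation, these edges have a common absolute state $s_0$. Let $0<\delta<1$. In (b), give each such pair the gain $\rho_{kl}(s)=(1+\delta)s$.

In (a), we build the gains from an increasing path, an idea borrowed from the $\Omega$-paths of [13]. Let $\psi$ interpolate linearly the values
$$\psi(-1)=\delta s_0,\quad\psi(0)=s_0,\quad\psi(d)=(1+\delta)s_0,\quad\psi(d+1)=2s_0.$$
Extend it by $\psi(y+d+2)=R\psi(y)$, where $R=2/\delta$. It is an increasing bijection from $\mathbb R$ to $(0,\infty)$. For siblings labelled $k,l$, set
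$$\rho_{kl}(s)=(1+\delta)\,\psi\big(\psi^{-1}(s)+k-l\big),\qquad\rho_{kl}(0)=0.$$
These functions satisfy $\rho_{kl}(Rs)=R\rho_{kl}(s)$. Hence they belong to $\mathcal K_\infty$ and are bounded below by positive multiples of $s$. In the coordinate $\psi^{-1}(s)$, the function $\rho_{kl}$ shifts by more than $k-l$. Thus (2) holds on every cycle of these siblings. Moreover,
$$\rho_{kl}(s_0)\le\begin{cases}(1+\delta)^2s_0,&l<k,\\ \delta(1+\delta)s_0,&l>k.\end{cases}$$

In both cases, fix $\delta$ so small that the gains assigned so far to each edge $k$ sum to at most $(K_k^0+\lambda/2)s_0$ at $s_0$. By continuity, for small $\varepsilon$, at least $\lambda|z_k|/4$ of (10) remains to be supplied on every edge of $\mathcal H$.

Supply this remainder by equal linear gains on the remaining members of $N_k$. There is at least one such member, because $k$ has a child. For a tie $k$, use linear gains of slope $(1/\varepsilon+\lambda)/|N_k|$. Now (10) holds.

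All gains satisfy $\rho_{kl}(s)\ge\delta's$ for some $\delta'\in(0,1)$ independent of $\varepsilon$. On a cycle containing a tie, the composition in (2) is therefore at least $(\delta')^Ls/(\varepsilon L)$. This exceeds $s$ for small $\varepsilon$.

On a cycle without ties, each step either preserves the tail or moves it along an edge of $\mathcal H$. Since $\mathcal H$ is acyclic, such a cycle consists of siblings and has already been checked. Thus (2) holds.

In (b), the mode grows at the rate $\mu-\sigma/2>0$. In (a), it is an equilibrium. All gains commute with multiplication by $R$, so $R^mz$ is also an equilibrium for every integer $m$. ∎

**Remark 1.** In (b), divergence persists for every $\beta>0$. The additional term is bounded, so it cannot stop the growth of a sufficiently large component along an unstable left eigenvector.

**Remark 2.** For linear gains, a gain-dependent weighting removes the loss by a standard argument. Condition (2) gives a positive vector $v$ such that the slope of $\rho_{kl}$ exceeds $v_l/v_k$. Thus $(K-|A_e|)v>0$, and $K-|A_e|$ is a nonsingular M-matrix. For such a matrix, there is a positive diagonal $W$ for which $W(K-|A_e|)$ has positive definite symmetric part [14]. With
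$$u=(W^{1/2}E^T)^\dagger W^{1/2}u_e,$$
we have $z^TWE^Tu=z^TWu_e$. Hence $z^TWz/2$ is an ISS-Lyapunov function for every $\sigma>0$.

### 4.2. Identical Gains

The preceding construction uses gains of very different sizes. We now show that the topology alone can cause divergence.

For $\rho>1$ and $p=2\rho+1$, define
$$\sigma^-=2\rho+2+2\max_{d=1,2,\dots}\big(\sqrt{\Delta d}-pd\big)$$
and
$$\sigma^+=\begin{cases}2(\sqrt\Delta-\rho),&\sqrt\Delta\le p+\sqrt{2p^2-1},\\ 2\rho+2+\Delta/(2p),&\text{otherwise.}\end{cases}$$
The first range includes every $\Delta\le50$.

**Theorem 2.** *Let $\Delta\ge2$ be an integer, $\rho>1$ and $\sigma>0$.*

*(a) If $\sigma>\sigma^+$, every design on $\mathcal D_\Delta$ with $\rho_{kl}(s)\ge\rho s$ is safe.*

*(b) If $\sigma<\sigma^-$, there is a digraph in $\mathcal D_\Delta$ whose test system, with all gains equal to $\rho s$, has an exponentially divergent edge state.*

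*(c) In the first range, $\sigma^-=\sigma^+$. In the second, $0\le\sigma^+-\sigma^-\le2p^3/\Delta$.*

*Proof.* Step 1 proves (a) and (c), and Steps 2–4 prove (b).

*Step 1: The bounds.* In the first range, take $e=1$ and $\nu=\sqrt\Delta-p$. For every integer $d\ge1$,
$$(\nu+pd)^2-\Delta d-(d-1)^2=(d-1)\big[2p\sqrt\Delta+(p^2-1)(d-1)-\Delta\big]\ge0.$$
This also shows that the maximum defining $\sigma^-$ is attained at $d=1$, so $\sigma^-=\sigma^+$.

In the second range, take $e=\Delta/(4p^2)$ and $\nu=pe$. Then $(\nu+pd)^2-\Delta d=p^2(d-e)^2$. Considering $d=\lceil e\rceil$ gives
$$\sigma^+-\sigma^-=2p\min_d(\sqrt d-\sqrt e)^2\le\frac{2p}{4e}=\frac{2p^3}{\Delta}.$$

In both ranges, the hypotheses of Lemma 3 hold and $\sigma^+=2(1+\rho+\nu)$. Lemma 1 then gives (a).

*Step 2: An active chain.* Suppose $\sigma<\sigma^-$. Choose an integer $d\ge1$ and $\mu_0>\sigma/2$ so that
$$\kappa=\mu_0-1-\rho+pd$$
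is rational and $0<\kappa<\sqrt{\Delta d}$.

Build a chain with $h\ge3$ in which all non-sinks have out-degree $d$. The nodes of $U_0,U_1,U_{h-1}$ have in-degree one, and those of $U_2,\dots,U_{h-2}$ have in-degree $\Delta$. To construct it, start with $|U_0|=d^h$. Form each level from disjoint complete bipartite digraphs with $d$ heads and either one or $\Delta$ tails. If level $j$ has $m_j$ edges, then $m_h/m_1=\Delta^{h-3}/d^{h-1}$.

Use $K_k=\rho(2d-1)$ throughout. An edge of level $j$ then has current $\kappa z_j-dz_{j-1}$, where $z_0=0$. Take
$$z_j=(d/\kappa)^{j-1}\quad(1\le j<h),\qquad z_h=\tfrac12(d/\kappa)^{h-1}.$$
The currents vanish on levels $2,\dots,h-1$, while
$$I_1z_1=\kappa m_1,\qquad I_hz_h=-\frac{\kappa m_1}{4\Delta^2}\Big(\frac{\Delta d}{\kappa^2}\Big)^{h-1}.$$
The chain is active for large $h$. As a load, use a single node with $d$ outgoing edges and the same $K_k$.

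Let $\mathcal H$ be given by Lemma 5. Its *terminals* are the nodes of the loads and of the layers $U_0,U_1,U_{h-1},U_h$. They have in-degree at most one, and $(Ec)_v=0$ at every other node. Let $C_a$ be the nonempty set of terminals of potential $a$.

Join each sink of $\mathcal H$ to $d$ new nodes of its own, at the same potential, and call the result $\mathcal H'$. From now on we use
$$K_{(i,j)}=\rho(\hat d_i+\hat d_j-1),\qquad\hat d_i=\max\{d_i,1\}.\tag{11}$$
This preserves the old currents and gives zero current on the new edges.

*Step 3: Joining the terminals.* Take $q$ copies of $\mathcal H'$ and add *hubs* $g_0,\dots,g_M$. Draw an edge from $g_a$ to each node of $C_a$ in every copy. The resulting digraph $\mathcal H_q$ is acyclic and weakly connected.

We seek a mode that is the same on every copy. The unknowns are the potentials $x_v$ on $\mathcal H'$, the hub potentials $X_a$ with $X_0=0$, and the currents $J_v$ from hubs to terminals. Put $J_v=0$ at other nodes. The balance equations are
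$$(Ec)_v=J_v\quad(v\in\mathcal H'),\qquad\sum_{v\in C_a}J_v=0\quad(1\le a\le M),\tag{12}$$
where $E$ and $c$ refer to $\mathcal H'$. Balance at $g_0$ follows by summation.

For $v\in C_a$, write $\zeta_v=X_a-x_v$. Equation (8) on the hub edge, divided by $q$, is
$$\rho|C_a|\zeta_v+\sum_{v'\in C_a}\zeta_{v'}=\frac{J_v+o_v-\big(\mu-1+\rho(d-1)\big)\zeta_v}{q}.\tag{13}$$
Equations (12)–(13) form a square homogeneous system whose size is independent of $q$. As $q\to\infty$, equation (13) becomes equivalent to $\zeta=0$. By Lemma 5, the limiting system is singular at $\mu_0$.

It is nonsingular for large real $\mu$. Indeed, any solution satisfies
$$z^Tc=x^TEc=\sum_aX_a\sum_{v\in C_a}J_v=0,$$
which for large $\mu$ forces $z=0$. The currents then vanish. The loads give $X_a=X_{a-1}$, and every component of $\mathcal H'$ contains a terminal, so all potentials vanish too.

Apply Hurwitz's theorem to the determinants. For some $q\ge M+1$, the digraph $\mathcal H_q$ has a mode at a point $\mu_1$ with $\operatorname{Re}\mu_1>\sigma/2$. Fix this $q$.

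*Step 4: Strong connectivity.* The sources of $\mathcal H_q$ are the hubs, and its sinks have in-degree one. Assign to each hub a sink reachable from it, using a different copy of $\mathcal H'$ for each hub.

Order all sinks cyclically. From each sink, draw a new directed path of length $m\ge2$ to the next sink. If that next sink is assigned to a hub, end the path at the hub instead. Every sink now reaches the next one, every hub is reached from a sink, and every old node lies on a path from a hub to a sink. The resulting digraph belongs to $\mathcal D_\Delta$. Each former sink has out-degree one, so (11) gives exactly the numbers $K_k$ of the identical gains.

Consider one new path, from $v$ to $v'$, with edge states $y_1,\dots,y_m$. Balance at its interior nodes means that its current is a constant $J$. Put $\omega=\mu+\rho$. Then (8) becomes
$$J=\omega y_a-y_{a+1}\quad(a<m),\qquad J=(\mu+\rho d_{v'})y_m-o_{v'}.$$
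Its solution is
$$y_a=\frac{J}{\omega-1}+\omega^{a-m}\Big(\frac{J+o_{v'}}{\mu+\rho d_{v'}}-\frac{J}{\omega-1}\Big).\tag{14}$$

As unknowns, retain the old potentials, with one fixed at zero, and the two numbers $J$ and $o_v$ for each path. Impose balance at all old nodes but one. For each path, use (14) and impose
$$o_v=y_1,\qquad\frac1m\sum_{a=1}^my_a=\frac{x_v-x_{v'}}m.$$
This is a square system whose size is independent of $m$, and its nonzero solutions are modes.

On $\operatorname{Re}\mu>0$ we have $|\omega|>1$. The coefficients are therefore analytic there and converge locally uniformly as $m\to\infty$. In the limit, the two equations of each path say $J=o_v=0$, and the remaining equations are the mode equations of $\mathcal H_q$.

The limiting determinant vanishes at $\mu_1$. It does not vanish for large real $\mu$, since every real mode satisfies $z^Tc=0$. By Hurwitz's theorem, for large $m$ there is a mode with $\operatorname{Re}\mu>\sigma/2$. ∎

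**Remark 3.** Degree imbalance is essential in Theorem 2(b). Suppose $d_i^-=d_i$ at every node and $\rho_{kl}(s)>s$ for $s>0$. Lemma 3 applies with $\rho=1$, $\nu=-2$ and $e=1$, and gives $Q(z)\ge\sigma|z|^2/2$. Such a design is safe for every $\sigma>0$.

## 5. Examples

### 5.1. Case 1: Six Agents on a Directed Cycle

Take $N=6$, $a=0.05$ and $\sigma=0.1$ in Lemma 4. Then
$$S'(s+0.1)=5s^4+6s^3+4.5s^2+2.74s+1.2345.$$
Its third Hurwitz determinant is
$$6\cdot4.5\cdot2.74-5\cdot2.74^2-6^2\cdot1.2345=-8<0,$$
so it has a root in the open right half-plane. For all sufficiently large $b$, the small-gain condition holds, yet six undisturbed single integrators under (3) can move apart exponentially.

### 5.2. Case 2: The Parameters of the Original Simulation

The strongly connected simulation in [1] uses $\rho=1.0541$ and $\sigma=1$. Theorem 2 gives the thresholds $0.720\ldots$ for $\Delta=2$ and $1.355\ldots$ for $\Delta=3$.

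These parameters are therefore safe on every digraph in $\mathcal D_2$, which includes the digraph simulated there. The same parameters produce exponential divergence on some digraph in $\mathcal D_3$.

## 6. Conclusions

This paper determined the decay rate needed for all edgewise small-gain designs to survive the pseudoinverse realization on strongly connected digraphs of bounded in-degree. The rate first grows as the square root of the in-degree bound and then linearly. The transition occurs at 9 for arbitrary gains and at 16 for linear gains. In both classes, the sum of squared edge states certifies the optimal uniform threshold.

For identical gains, the threshold was found exactly in a range containing $2\le\Delta\le50$. Beyond that range, a gap of at most $2(2\rho+1)^3/\Delta$ remains. The constructed digraphs can be very large, and their minimum size is not determined here. It is also open whether another gain-independent linear realization has smaller thresholds.
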